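\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\sloppy
\title{A Rank Threshold in Sparse PCA with Independent Entries: An Algorithm and a Matching Low-Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $N\times N$ matrix of rank $r=o(N)$ in Gaussian noise. The entries of the factor are independent, with a fixed centered, sub-Gaussian and non-Gaussian law, and the noise is weak enough for PCA to see the signal. The state evolution of approximate message passing (AMP) then predicts the same error at every rank, strictly below the error of PCA. Let $k$ be the order of the first moment in which the prior differs from a Gaussian. For $r\le N^{2/k}/\mathrm{polylog}\,N$ we reach the predicted error, to any fixed accuracy, in polynomial time and without side information. For $r\gg N^{2/k}$ exhaustive search still reaches it, but no polynomial estimator of degree up to $c(r/N^{2/k})^{1/10}$ asymptotically improves on PCA. For Gauss-Bernoulli or Rademacher entries the threshold is $\sqrt N$. This gap for low-degree estimators opens even for priors that have no hard phase at rank one.
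\end{abstract}

\section{Introduction}

Let $X\in\R^{N\times r}$ have independent entries with law $P_0$, and consider the observation
\begin{equation}
Y=\frac{1}{\sqrt N}XX^\top+W. \label{eq:model}
\end{equation}
The noise $W$ is symmetric and independent of $X$. Its entries are independent, $\mathcal N(0,\Delta)$ above the diagonal and $\mathcal N(0,2\Delta)$ on it. The error of an estimator $F=F(Y)$ is
\[
\MSE(F)=\frac{1}{N^2r}\,\E\|F-XX^\top\|_F^2 .
\]

The following assumptions hold throughout. The law $P_0$ is fixed, sub-Gaussian and not Gaussian, with mean $0$ and variance $1$. The noise level $\Delta\in(0,1)$ is fixed; in these units the spectral threshold is $\Delta=1$. The rank $r=r(N)$ is $o(N)$. All of $P_0,\Delta,r$ are known. Let $k\ge3$ be the order of the first moment of $P_0$ that differs from that of $\mathcal N(0,1)$. The main example is the sparse Gauss-Bernoulli law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$ with $0<\rho<1$, for which $k=4$.

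Lesieur, Krzakala and Zdeborov\'a \cite{LKZ} derived the state evolution of AMP at every fixed rank. They proposed that the fixed point reached from a tiny initial overlap gives the best error available in polynomial time. With independent entries, and a multiple of the identity as initial overlap, their recursion becomes
\begin{equation}
q^{t+1}=\Psi(q^t/\Delta),\quad \Psi(a)=\E\big[\E[x\,|\,\sqrt a\,x+\gamma]^2\big], \label{eq:se}
\end{equation}
where $x\sim P_0$ and $\gamma\sim\mathcal N(0,1)$. The rank has disappeared. The predicted error is $1-q_*^2$, with
\[
q_*=q_*(\Delta)=\inf\{q>0:\Psi(q/\Delta)\le q\}.
\]
PCA with rescaled eigenvalues has error $1-(1-\Delta)^2$, which is strictly larger. Indeed, the posterior mean in (\ref{eq:se}) is linear only for Gaussian $x$. Hence $\Psi(a)>a/(1+a)$ for $a>0$, and so $q_*>1-\Delta$.

Two questions arise when $r$ grows with $N$. (Q1) Up to what rank can an efficient algorithm reach $1-q_*^2$? (Q2) What is the prior still worth beyond that rank? We answer the first with an algorithm, and the second within the class of low-degree polynomials. Running times count real arithmetic operations, Gaussian draws and eigendecompositions.

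\begin{theorem}\label{th:alg}
Fix $\eta>0$. There is a randomized estimator with $\limsup_N\MSE\le1-q_*^2+\eta$ that runs
\begin{enumerate}
\item[(a)] in polynomial time, if $r\le N^{2/k}/(\log N)^{C_k}$ for a suitable constant $C_k$;
\item[(b)] in time $e^{O(r^2)}\mathrm{poly}(N)$, for every $r=o(N)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:low}
There is $c=c(P_0)>0$ with the following property. Suppose that $r/N^{2/k}\to\infty$ and $r=o(N)$. If the entries of $F$ are polynomials in $Y$ of degree at most $c\,(r/N^{2/k})^{1/10}$, then
\[
\liminf_N\MSE(F)\ge1-(1-\Delta)^2>1-q_*^2 .
\]
\end{theorem}

Let $I(a)$ be the mutual information between $x$ and $\sqrt a\,x+\gamma$. At rank one, AMP is Bayes-optimal when $q_*$ is the unique minimizer over $q\ge 0$ of
\begin{equation}
I(q/\Delta)+(1-q)^2/(4\Delta). \label{eq:pot}
\end{equation}

\begin{corollary}\label{cor}
Suppose that $q_*$ is the unique minimizer of (\ref{eq:pot}) at every noise level below some $\Delta_0\le1$. Then for $\Delta<\Delta_0$ the estimators of Theorem~\ref{th:alg} are asymptotically within $\eta$ of the minimal mean-squared error (MMSE).
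\end{corollary}

The Rademacher prior satisfies this hypothesis with $\Delta_0=1$ \cite{DAM}, so it has no hard phase at rank one. Its MMSE can therefore be approached in polynomial time up to rank $\sqrt N/\mathrm{polylog}\,N$. At rank $N^{1/2+\epsilon}$, polynomials of degree $cN^{\epsilon/10}$ do no better than PCA. Other exponents also occur. A standardized Bernoulli prior with $\rho\ne1/2$ has threshold $N^{2/3}$. A sparse Rademacher prior of density $1/3$ has $k=6$ and threshold $N^{1/3}$.

\subsection{Motivation and background}

At fixed rank the MMSE predicted in \cite{LKZ} is now a theorem \cite{DM,Barbier16,LM}, and AMP can be started from PCA \cite{MV}. At rank one, AMP is optimal among polynomials of constant degree \cite{MW}, of small polynomial degree \cite{Li}, and, at a stable fixed point, of degree $o(N)$ \cite{FJSW}. The first two results assume a prior with nonzero mean.

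Rank proportional to $N$ looks very different. Hard phases were predicted there in \cite{Kaba}, and the analyses in \cite{Semerjian,BCKO} suggest that it is difficult to beat rotationally invariant estimators. For intermediate ranks, the rank-one formula for the mutual information was conjectured in \cite{PBM}, where a decimation version of AMP was also tested numerically. The formula was proved for slowly growing rank in \cite{BKR}. The low-degree bounds of \cite{SW,Li2} allow growing rank, but concern the other side of the spectral threshold, where the error is trivial. To our knowledge, neither side of the threshold $N^{2/k}$ had been established for (\ref{eq:model}).

Our starting point is a feature of the large-rank analysis in \cite{LKZ}. The prior used there sets whole rows of $X$ to zero and is invariant under $O(r)$, so the orientation of $X$ plays no role. With independent entries the orientation is essential. PCA returns a noisy copy of $XO$ for an unknown rotation $O$, and the entrywise denoiser of AMP needs $O$. Any fixed positive initial overlap supplies this rotation for free, so (\ref{eq:se}) cannot see the cost of finding it.

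Finding $O$ is an independent component analysis problem with $N$ samples in dimension $r$. The scale $N\asymp r^2$ is known for that problem \cite{AY}, as is the scale $N\asymp r^{k/2}$ for a single non-Gaussian direction \cite{DH}. These results do not imply Theorem~\ref{th:low}. An estimator of $XX^\top$ need not find $O$, it sees all of $Y$, and we need its exact error.

Several of our tools are borrowed. The algorithm uses Good's formula for cumulants \cite{Good}, and the contractions and partial traces of \cite{HSS,HSSS}. Lemma~\ref{lem:round} is an elementary substitute for robust tensor decomposition \cite{SS}. The lower bound uses the framework of \cite{SchW} and a dual certificate, as in \cite{SW}. We build the certificate by changing variables from couplings to correlations, as in the Luttinger--Ward formalism. The fact that Gaussian sites then drop out is a version of the projection rule of \cite{LL}. Corollary~\ref{cor} follows the area argument of \cite{DM}.

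\section{From PCA to state evolution}

We write $x_i\in\R^r$ for the rows of $X$ and $x^a\in\R^N$ for its columns. Put $\hat Y=Y/\sqrt N$, $J=W/\sqrt N$ and $\delta=\sqrt{(r+\log N)/N}$. The operator norm is $\|\cdot\|$. Constants $c,C$ do not depend on $N$ or $r$, and ``w.h.p.'' means with probability $1-o(1)$. We use the standard facts that $\|X^\top X/N-I\|\le C\delta$ w.h.p., and that for $t\ge C$
\begin{equation}
\Pr\big(\|J\|+\|X\|^2/N>t\big)\le e^{-cNt}. \label{eq:tail}
\end{equation}
This tail bound provides the uniform integrability used below.

\subsection{PCA}

Outliers of growing rank were studied in \cite{Huang}. We prove the version that we need.

\begin{lemma}\label{lem:pca}
W.h.p.\ the $r$ largest eigenvalues of $\hat Y$ are $1+\Delta+o(1)$, and the others have modulus at most $2\sqrt\Delta+o(1)$. The matrix $U$ of the top $r$ eigenvectors satisfies, w.h.p.,
\[
\|X^\top UU^\top X/N-(1-\Delta)I\|\le C\delta .
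\]
\end{lemma}
\begin{IEEEproof}
Let $g$ be the Stieltjes transform of the semicircle law, so that $z=1/g+\Delta g$. Then $g=1$ only at $z=1+\Delta$, where $g'=-1/(1-\Delta)$. Fix a small circle around this point.

The law of $J$ is orthogonally invariant. By concentration on the sphere, for a fixed unit vector $v$ the quantity $v^\top(z-J)^{-1}v$ has sub-Gaussian deviations of scale $N^{-1/2}$ from the normalized trace of the resolvent. This trace is $g(z)+O(\delta)$ w.h.p. Take a union bound over a net of $9^r$ unit vectors in the range of $X$ and over $N$ points of the circle. Uniformly on the circle, we get
\[
M(z):=X^\top(z-J)^{-1}X/N=g(z)I+O(\delta).
\]
The Woodbury identity gives $X^\top(z-\hat Y)^{-1}X/N=M(I-M)^{-1}$. Integrating, the spectral projector $\Pi$ of $\hat Y$ inside the circle satisfies $X^\top\Pi X/N=(1-\Delta)I+O(\delta)$. So its rank is at least $r$. By interlacing, all but the top $r$ eigenvalues lie between the extreme eigenvalues of $J$. Hence $\Pi=UU^\top$. The radius of the circle was arbitrary.
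\end{IEEEproof}

For a projector $\Pi$ of rank at most $r$ and for $q\in[0,1]$,
\begin{equation}
\MSE(qN\Pi)\le1+q^2-2q\,\frac{\E\|\Pi X\|_F^2}{Nr}+o(1), \label{eq:proj}
\end{equation}
with equality at rank $r$. Taking $\Pi=UU^\top$ and $q=1-\Delta$ gives the PCA error stated above. To prove Theorem~\ref{th:alg} it suffices to find $\Pi$ with $\|\Pi X\|_F^2\ge(q_*-4\eta)Nr$ w.h.p., and then to rescale $\eta$.

\subsection{AMP with a known orientation}

Choose $\Delta_1\in(\Delta,1)$ with $q_*(\Delta_1)>q_*-\eta$. This is possible because $\Psi(q/\Delta_1)>q$ holds for $0<q\le1-\Delta_1$, and by continuity also on $[(1-\Delta)/2,\,q_*-\eta/2]$ when $\Delta_1$ is close to $\Delta$.

Choose $\Delta_2=\Delta_3$ with $\sum_{l=1}^3 1/\Delta_l=1/\Delta$. Draw independent noise matrices $W'_l$ of level $\Delta_l$, and set
\[
Y_l=Y+W'_l-\sum_j(\Delta/\Delta_j)W'_j .
\]
The $Y_l$ follow (\ref{eq:model}) with the same $X$ and independent noises $W_l$ of level $\Delta_l$.

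Let $n=\lceil(1+\Delta_1)N/2\rceil$. From now on $U$ holds the top $r$ eigenvectors of the leading $n\times n$ block of $Y_1$, padded with zeros. Put $B=X^\top U/\sqrt N$. Lemma~\ref{lem:pca} applies to this block with noise level $\Delta_1N/n<1$. By polar decomposition, w.h.p.
\begin{equation}
\|B-bO\|\le C\delta,\qquad b^2=(1-\Delta_1)/2, \label{eq:polar}
\end{equation}
for an orthogonal matrix $O$. Both $B$ and $O$ depend only on $W_1$ and $x_1,\dots,x_n$.

Add to $Y_2$ an independent antisymmetric Gaussian matrix with entries of variance $\Delta_2$. The total noise then has independent entries of variance $\sigma^2=2\Delta_2$. Multiplying by $U$, we obtain
\begin{equation}
Z=XB+\sigma\Gamma, \label{eq:Z}
\end{equation}
where $\Gamma$ is a standard Gaussian matrix independent of $(X,W_1)$. The same is true of $\Gamma O^\top$. Thus
\[
Z^\circ=bX+\sigma\Gamma O^\top
\]
is entrywise side information that is independent of $W_1$. Since $\|Z\|\le C\sqrt N$, w.h.p.\ every $r\times r$ matrix $\hat O$ satisfies
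\begin{equation}
\|Z\hat O^\top-Z^\circ\|_F\le C\sqrt N\big(\|\hat O-O\|_F+\delta\sqrt r\big). \label{eq:init}
\end{equation}

\begin{lemma}\label{lem:amp}
There is a polynomial-time map from $(Y_1,\tilde Z)$ to a projector $\Pi$ of rank at most $r$ such that w.h.p., simultaneously for all $\tilde Z\in\R^{N\times r}$,
\[
\frac{\|\Pi X\|_F^2}{Nr}\ge q_*-2\eta-C\,\frac{\|\tilde Z-Z^\circ\|_F}{\sqrt{Nr}} .
\]
The map is invariant under permutations of the columns of $\tilde Z$. If $P_0$ is symmetric, it is also invariant under changes of their signs.
\end{lemma}
\begin{IEEEproof}
We use the rank-one state evolution theorem \cite{BM,FVRS} in the following form. Take $r=1$ and bounded smooth Lipschitz functions $f_t$, with $f_{-1}=0$. Start from $Z^0=Z^\circ$ and iterate
\begin{equation}
Z^{t+1}=\frac{Y_1}{\sqrt N}f_t(Z^t)-\Delta_1c_t\,f_{t-1}(Z^{t-1}). \label{eq:amp}
\end{equation}
Here $c_t=\E f_t'(z_t)$ and $z_t=b_tx+\sigma_t\gamma$, where $(b_0,\sigma_0)=(b,\sigma)$ and
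\[
b_{t+1}=\E[xf_t(z_t)],\qquad \sigma_{t+1}^2=\Delta_1\E f_t(z_t)^2 .
\]
Then the empirical law of the entries of $(X,Z^t)$ converges in probability to the law of $(x,z_t)$, in quadratic Wasserstein distance.

For posterior means $f_t$, the overlap $(\E xf_t)^2/\E f_t^2$ follows (\ref{eq:se}) at noise $\Delta_1$. Approximate these posterior means in $L^2$, by odd functions if $P_0$ is symmetric. We obtain a fixed $t$ and functions $f_0,\dots,f_t$ with final overlap above $q_*-\eta$.

At rank $r$ we run (\ref{eq:amp}) from $\tilde Z$, with these functions acting entrywise. Call the iterates $\tilde Z^s$. We let $\Pi$ project on the range of $\tilde V=f_t(\tilde Z^t)$.

For comparison, define column $a$ of $Z^s$ by running (\ref{eq:amp}) on the rank-one matrix $x^ax^{a\top}/\sqrt N+W_1$, starting from column $a$ of $Z^\circ$. Then $Z^s$ obeys the rank-$r$ iteration up to an error $XD_s/N$, where $D_s$ is the off-diagonal part of $X^\top f_s(Z^s)$. For $a'\ne a$, the vector $x^{a'}$ is centered and independent of column $a$ of $Z^s$. Hence $\E\|D_s\|_F^2\le Cr^2N$, and w.h.p.\ the error has Frobenius norm $o(\sqrt{Nr})$. As $\|Y_1\|\le C\sqrt N$, induction gives, for $s\le t+1$,
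\begin{equation}
\|\tilde Z^s-Z^s\|_F\le C\|\tilde Z-Z^\circ\|_F+o(\sqrt{Nr}). \label{eq:stab}
\end{equation}
The columns of $(X,Z^t)$ are identically distributed, so averages over all $Nr$ entries also converge to their state evolution values. We conclude from
\[
\|\Pi X\|_F^2\ge2\theta\,\mathrm{Tr}(\tilde V^\top X)-\theta^2\|\tilde V\|_F^2
\]
with $\theta=\E xf_t/\E f_t^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:alg}(b)]
Fix a small $\epsilon>0$. List all $\hat O$ with entries in $(\epsilon/\sqrt r)\mathbb Z$ and $\|\hat O\|_F\le2\sqrt r$. By a volume bound there are $e^{O(r^2)}$ of them, and one is within $\epsilon\sqrt r$ of $O$. Apply Lemma~\ref{lem:amp} to each $Z\hat O^\top$. By (\ref{eq:init}), one of the projectors has $\|\Pi X\|_F^2\ge(q_*-3\eta)Nr$.

Select the projector that maximizes
\[
\sqrt N\,\mathrm{Tr}(Y_3\Pi)=\|\Pi X\|_F^2+\sqrt N\,\mathrm{Tr}(W_3\Pi).
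\]
The list is independent of $W_3$, and the last term is Gaussian with variance $O(Nr)$. Its largest modulus over the list has expectation $O(\sqrt{Nr^3})=o(Nr)$.
\end{IEEEproof}

\subsection{Finding the orientation}

Let $o_a$ be the rows of $O$. Let $\cP$ be the projector of $\R^r\otimes\R^r$ onto the span of the vectors $o_a\otimes o_a$. We first estimate $\cP$, and then extract the $o_a$ from it. The symbol $\tO$ hides powers of $\log N$ whose exponents depend only on $k$.

\begin{lemma}\label{lem:tensor}
If $r^{k/2}\le N$, one can compute from $Z$ in polynomial time a matrix $\hat\cP$ with $\|\hat\cP-\cP\|=\tO(\sqrt{r^{k/2}/N})$ w.h.p.
\end{lemma}
\begin{IEEEproof}
Condition on a $B$ that satisfies (\ref{eq:polar}). The last $N-n$ rows of $Z$ are then i.i.d. Divide them into groups $z^{(1)},\dots,z^{(k)}$, and from each group form
\[
\zeta=\sum_{l=1}^k\omega^lz^{(l)},\qquad\omega=e^{2\pi\mathrm i/k}.
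\]
This gives $\Theta(N)$ independent samples. We have $\zeta=B^\top\xi+\sigma\xi'$, where the $2r$ complex coordinates of $(\xi,\xi')$ are independent and sub-Gaussian.

Forming the sum multiplies the $j$th cumulant by $\sum_l\omega^{lj}$. Hence the powers $1,\dots,k-1$ of every coordinate have mean zero. Moreover $\E\xi_a'^k=0$ and $\E\xi_a^k=k\kappa$, where $\kappa\ne0$ is the $k$th cumulant of $P_0$. Writing $B_a$ for the rows of $B$, we get
\begin{equation}
\E\zeta^{\otimes k}=k\kappa\sum_aB_a^{\otimes k}. \label{eq:cum}
\end{equation}
Distinct monomials of degree two in $(\xi,\xi')$ are orthogonal. So $\E\zeta\zeta^*$ and $\E(\zeta\otimes\zeta)(\zeta\otimes\zeta)^*$ have bounded norm.

For fixed matrices $C_1,\dots,C_r$ of size at most $r$, put
\[
\nu(C)^2=\max\Big(\Big\|\sum_jC_jC_j^*\Big\|,\Big\|\sum_jC_j^*C_j\Big\|\Big).
\]
We use the Hanson--Wright inequality, noting that $\E\zeta^\top\zeta=0$, and the bound for sub-Gaussian matrix series \cite{Tropp}. Except with probability smaller than any power of $N$, they give
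\[
|\zeta|^2=\tO(r),\quad|\zeta^\top\zeta|=\tO(\sqrt r),
\]
\[
\Big\|\sum_j\zeta_jC_j\Big\|=\tO(\nu(C)).
\]
We truncate the summands below to this event, which changes their means negligibly. We then apply the matrix Bernstein inequality \cite{Tropp}. It states that if $\|M\|\le R$ and $\|\E MM^*\|,\|\E M^*M\|\le V$, then an average of $\Theta(N)$ copies of $M$ is within $\tO(\sqrt{V/N}+R/N)$ of its mean. The failure probability is again smaller than any power of $N$.

\emph{Even $k=2\ell+4$.} Average the matrices
\[
M=(\zeta^\top\zeta)^\ell(\zeta\otimes\zeta)(\zeta\otimes\zeta)^\top .
\]
Here $R=\tO(r^{\ell/2+2})$ and $V=\tO(r^{\ell+2})$, and both are $\tO(r^{k/2})$. Put $h_a=k\kappa|B_a|^{2\ell}$. By (\ref{eq:cum}), $\E M=(B\otimes B)^\top\Lambda(B\otimes B)$, where $\Lambda$ is diagonal with entry $h_a\mathbf 1_{a=a'}$ at index $(a,a')$. By (\ref{eq:polar}), this mean is $k\kappa b^k\cP+O(\delta)$.

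\emph{Odd $k=2\ell+3$.} For $j\le r$, let $A_j$ and $A'_j$ be the averages of $(\zeta^\top\zeta)^\ell\zeta_j\,\zeta\zeta^\top$ over the two halves of the samples. With $h_a$ as before, their common mean is $\bar A_j=B^\top\mathrm{diag}_a(h_aB_{aj})B$. Thus $\nu(\bar A)=O(1)$.

Apply Bernstein's inequality to $M=(\zeta^\top\zeta)^\ell\zeta\zeta^\top\otimes\sum_j\zeta_jC_j$. Now $R=\tO(r^{\ell/2+1}\nu(C))$ and $V=\tO(r^{\ell+1}\nu(C)^2)$. With $\epsilon_1=\tO(\sqrt{r^{\ell+1}/N})$, this gives
\begin{equation}
\Big\|\sum_j(A_j-\bar A_j)\otimes C_j\Big\|\le\epsilon_1\nu(C). \label{eq:odd}
\end{equation}
The same holds for $A'$. Scalar choices of $C$ show that $\|A'_j-\bar A_j\|\le\epsilon_1$ for all $j$, so $\nu(A')\le O(1)+\sqrt r\,\epsilon_1$. Use (\ref{eq:odd}) with $C=A'$, which is independent of $A$. Then use its analogue for $A'$ with $C=\bar A$. We find
\[
\Big\|\sum_jA_j\otimes A'_j-\sum_j\bar A_j\otimes\bar A_j\Big\|\le O(\epsilon_1)+\sqrt r\,\epsilon_1^2 ,
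\]
and $\sqrt r\,\epsilon_1^2=\tO(r^{k/2}/N)$. The second sum is $(B\otimes B)^\top\Lambda(B\otimes B)$, where $\Lambda$ now has diagonal entries $h_ah_{a'}(BB^\top)_{aa'}$. It therefore equals $(k\kappa b^k)^2\cP+O(\delta)$.

In both cases we divide by the known constant and take the real part.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
Suppose that $\|\hat\cP-\cP\|\le\epsilon:=(\log N)^{-4}$. Then a randomized polynomial-time algorithm finds $\hat O$ such that w.h.p.\ $\|\hat O-SO\|_F^2=o(r)$ for some signed permutation matrix $S$.
\end{lemma}
\begin{IEEEproof}
The best rank-$r$ approximation $\cP'$ of $\hat\cP$ satisfies $\|\cP'-\cP\|_F^2\le8\epsilon^2r$. Identify $\R^r\otimes\R^r$ with the $r\times r$ matrices, and draw $L=\lceil3\log_2N\rceil$ standard Gaussian matrices $G_l$. Let $M_l$ be the symmetric part of $\cP'G_l$. Its ideal version is
\[
\bar M_l=\cP G_l=\sum_ag_{la}\,o_ao_a^\top ,
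\]
with independent standard Gaussians $g_{la}$. We have $\E\|M_l-\bar M_l\|_F^2\le8\epsilon^2r$.

Let $E_l^+$ and $E_l^-$ be the spectral projectors of $M_l$ on $[0,\infty)$ and $(-\infty,0)$. Define $\bar E_l^\pm$ likewise. Let $(\lambda_u,u)$ run over the eigenpairs of $M_l$. Then $\|E_l^+-\bar E_l^+\|_F^2$ is the sum of $(u\cdot o_a)^2$ over the pairs for which $\lambda_u$ and $g_{la}$ have different signs. Also $\|M_l-\bar M_l\|_F^2=\sum_{u,a}(\lambda_u-g_{la})^2(u\cdot o_a)^2$. For $\theta=\epsilon^{2/3}$ it follows that
\[
\|E_l^+-\bar E_l^+\|_F^2\le\#\{a:|g_{la}|\le\theta\}+\theta^{-2}\|M_l-\bar M_l\|_F^2 .
\]
The right side has mean $O(\epsilon^{2/3}r)$.

For each of the $O(N^3)$ patterns $\tau\in\{+,-\}^L$, compute $K_\tau=E_L^{\tau_L}\cdots E_1^{\tau_1}$. Define $\bar K_\tau$ likewise. Expand $K_\tau-\bar K_\tau$ into $L$ terms by replacing one factor at a time. For any matrix $A$ we have $\|E^+A\|_F^2+\|E^-A\|_F^2=\|A\|_F^2$, and the same holds for multiplication on the right. So the squared norms of the $l$th terms sum over $\tau$ to $2\|E_l^+-\bar E_l^+\|_F^2$. Therefore
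\[
\E\sum_\tau\|K_\tau-\bar K_\tau\|_F^2\le CL^2\epsilon^{2/3}r=o(r).
\]

W.h.p.\ the $r$ sign patterns of the vectors $(g_{la})_{l\le L}$ are distinct. Then $\bar K_\tau=o_ao_a^\top$ for the pattern of $a$, and $\bar K_\tau=0$ for all other patterns. Collect a top left singular vector of every $K_\tau$ with $\|K_\tau\|>1/2$. Up to $o(r)$ missing or extra vectors, this list consists of the vectors $\pm o_a$, each with error $o(1)$. Trim it, or pad it with unit vectors, to get the $r$ rows of $\hat O$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:alg}(a)]
For large $C_k$, Lemma~\ref{lem:tensor} supplies the hypothesis of Lemma~\ref{lem:round}. By (\ref{eq:init}), $Z\hat O^\top$ is then within $o(\sqrt{Nr})$ of $Z^\circ S^\top$ in Frobenius norm. If $P_0$ is symmetric, Lemma~\ref{lem:amp} finishes the proof.

Otherwise choose $t$ with $\E\sin(tbx)\ne0$. Adding Gaussian noise to $bx$ multiplies this mean by a positive factor. Flip each column of $Z\hat O^\top$ so that its empirical mean of $\sin(t\,\cdot)$ has the same sign. By the law of large numbers and the Lipschitz property of the sine, all but $o(r)$ columns receive the right sign. The remaining columns contribute $o(Nr)$ to the squared distance, because $\|Z^\circ\|\le C\sqrt N$. Lemma~\ref{lem:amp} now applies.
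\end{IEEEproof}

\subsection{Bayes optimality}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Put $\lambda=1/\Delta$, and let $i_N(\lambda)$ be the mutual information between $X$ and $Y$ divided by $Nr$. It is concave, with $i_N'=\mathrm{MMSE}/4$ \cite{GSV}. At rank one it converges to the minimum $i(\lambda)$ of (\ref{eq:pot}) \cite{LM}. By hypothesis and the envelope theorem, $i'=(1-q_*^2)/4$ for $\lambda>1/\Delta_0$.

The columns of $X$ are independent. So the information that $Y$ carries about $X$ is at most the sum over $a$ of its information about $x^a$ given the other columns. This gives $\limsup i_N\le i$.

For the converse, take the matrix closest to $O$ in the list from Theorem~\ref{th:alg}(b). Its index has entropy $O(r^2)$. Hence the resulting iterate $\tilde Z^{t+1}$ carries information at most $Nr(i_N+o(1))$ about $X$. By independence of the entries of $X$, and convexity in the channel, that information is at least $Nr$ times the mutual information of a uniformly chosen pair $(X_{ia},\tilde Z^{t+1}_{ia})$.

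By (\ref{eq:stab}), as $N\to\infty$ and then $\epsilon\to0$, this pair converges in law to a Gaussian channel of signal-to-noise ratio at least $(q_*-\eta)/\Delta_1$. Mutual information is lower semicontinuous. Letting $\eta\to0$ and $\Delta_1\to\Delta$, and using $1-q_*\le\Delta$, we get
\[
\liminf i_N(\lambda)\ge I(\lambda q_*)\ge i(\lambda)-1/(4\lambda).
\]
Theorem~\ref{th:alg}(b) also gives $\limsup i_N'\le i'$ on $(1/\Delta_0,\infty)$. Integrate this from $\lambda$ to some $\lambda'>\lambda$, and use the last display at $\lambda'$. The result is $\liminf i_N(\lambda)\ge i(\lambda)-1/(4\lambda')$. Let $\lambda'\to\infty$. Then $i_N\to i$, and by concavity the derivatives converge too.
\end{IEEEproof}

\section{Analysis of low-degree estimators}

Put $G=XX^\top$. For a Gaussian prior, integration by parts shows that the off-diagonal entries of $\Delta G-JG$ are orthogonal to every function of $Y$. We show that at large rank this remains nearly true for our prior, provided the function has low degree. We then deduce that PCA cannot be improved.

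\begin{lemma}\label{lem:stein}
There is $c_0=c_0(P_0)>0$ such that, for $i\ne j$ and every polynomial $f$ of degree $D\le c_0(r/N^{2/k})^{1/10}$,
\[
\big|\E[f(Y)(\Delta G-JG)_{ij}]\big|\le C\Big(1+\frac r{\sqrt N}\Big)\sqrt{\E f(Y)^2}.
\]
\end{lemma}

The Cauchy--Schwarz inequality alone gives a factor of order $\sqrt r$. The proof occupies the next three subsections. By symmetry we take $(i,j)=(1,2)$.

\subsection{Integration by parts in one row}

Let $\mu_3=\E x^3$, and let $p_2(x)=x^2-\mu_3x-1$ be the second orthogonal polynomial of $P_0$. It vanishes on the support exactly when $P_0$ is a two-point law. Define $w,v\in\R^r$ by $w_a=X_{1a}-\mu_3/2$ and
\[
v=\big[(w\cdot x_1)\,x_2-(w\cdot x_2)\,x_1\big]/r .
\]
The field $v$ is a small modification of $x_2$, chosen so that two-point laws are covered. Since $v\cdot w=0$, the derivative $v\cdot\nabla$ annihilates $\sum_ap_2(X_{1a})$. Here $\nabla$ acts on $x_1$, with $W$ fixed. A direct computation gives $\nabla\cdot v=-(1-1/r)\,w\cdot x_2$.

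Let $y$ be the first row of $X-JX/\Delta$, and put $\Xi=v\cdot y-\nabla\cdot v$. Gaussian integration by parts in $W$ gives
\begin{equation}
\E[f\,\Xi]=\mathcal S(f):=\E\big[(v\cdot x_1-\nabla\cdot v)f-v\cdot\nabla f\big]. \label{eq:S}
\end{equation}
On the other hand, $\Delta\,x_2\cdot y=(\Delta G-JG)_{12}$ and
\begin{align*}
r(\Xi-x_2\cdot y)={}&(w\cdot x_1-r)(x_2\cdot y)\\
&-(w\cdot x_2)(x_1\cdot y-r+1).
\end{align*}
Each of the four factors on the right is $O(\sqrt r)$ in $L^4$. For the terms containing $J$, this holds because $(JXx_j)_1$ is Gaussian given $X$, with variance at most $2\Delta\|X\|^2|x_j|^2/N$. So $\Xi-x_2\cdot y$ is $O(1)$ in $L^2$.

For fixed $W$, $f$ is a polynomial of degree at most $D$ in $G$. Lemma~\ref{lem:stein} therefore follows if we find a function $u(X)$ such that
\begin{equation}
\mathcal S(f)=\E[uf]\quad\text{and}\quad\E u^2\le r^2/N \label{eq:cert}
\end{equation}
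for all such polynomials. The noise plays no further part.

\subsection{From couplings to correlations}

In this subsection and the next, $\chi\in\R^N$ denotes a single column of $X$. We call its coordinates sites. Let $(\varphi_e)$ be the orthonormal family made of the $\chi_i$, the $\chi_i\chi_j$ with $i<j$, and the normalized $p_2(\chi_i)$. The last group is omitted for a two-point law. Put $\Phi_e=\sum_a\varphi_e(x^a)$.

The entries of $G$ are affine functions of $\Phi$ and of the sums $\sum_ap_2(X_{ia})$. For a two-point law we may set these sums to zero. This changes neither $f$ nor $v\cdot\nabla f$ on the support. Hence it suffices to prove (\ref{eq:cert}) for polynomials of degree at most $D$ in $\Phi$.

For small couplings $T=(T_e)$ define
\[
H=\sum_eT_e\varphi_e,\quad\mathcal Z=\E e^{H},\quad\av g=\E[g\,e^H]/\mathcal Z ,
\]
and the correlations $m_e=\av{\varphi_e}$. These are analytic near $T=0$ because $P_0$ is sub-Gaussian. Take $f_T=e^{T\cdot\Phi}=\prod_ae^{H(x^a)}$. We have
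\[
v_a=\frac1r\sum_{a'\ne a}w_{a'}(X_{1a'}X_{2a}-X_{2a'}X_{1a}).
\]
Independence of the columns therefore gives $\mathcal S(f_T)=(r-1)\mathcal Z^rs(T)$, where, with $\bar\chi=\chi_1-\mu_3/2$,
\begin{align}
s(T)={}&\av{\bar\chi\chi_1}\,\av{\chi_2(\chi_1-\partial_1H)}\nonumber\\
&-\av{\bar\chi\chi_2}\,\av{\chi_1(\chi_1-\partial_1H)-1}. \label{eq:s}
\end{align}

By orthonormality, $m=T+O(|T|^2)$. We can thus use $m$ as the coordinate and expand $s=\sum_\alpha s_\alpha m^\alpha$. Regard a multi-index $\alpha$ with $|\alpha|=d$ as a list $e_1,\dots,e_d$. Let $U_\alpha$ be the average of $\prod_l\varphi_{e_l}(x^{a_l})$ over all tuples of distinct columns $a_1,\dots,a_d$. We may assume $D\le r/2$, so this is defined for $d\le D$. Then $\E[U_\alpha f_T]=\mathcal Z^rm^\alpha$. Set
\[
u=(r-1)\sum_{|\alpha|\le D}s_\alpha U_\alpha .
\]
We get $\mathcal S(f_T)-\E[uf_T]=O(|T|^{D+1})$. Comparing Taylor coefficients in $T$ proves the identity in (\ref{eq:cert}).

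The $U_\alpha$ are orthogonal, and $\E U_\alpha^2=\alpha!\,(r-d)!/r!$. Hence
\begin{equation}
\E u^2\le r^2\sum_{d\le D}(2/r)^d\sum_{|\alpha|=d}\alpha!\,s_\alpha^2 . \label{eq:norm}
\end{equation}

\subsection{Counting the terms of the expansion}

Let $\deg_je$ be the degree of $\varphi_e$ in $\chi_j$, and put $\deg_j\alpha=\sum_e\alpha_e\deg_je$. Note that $\sum_j\deg_j\alpha\le2|\alpha|$. The exponent $2/k$ comes from the next lemma.

\begin{lemma}\label{lem:supp}
If $s_\alpha\ne0$ and $|\alpha|=d$, then
\begin{enumerate}
\item[(i)] $\sum_{j\ge3}\deg_j\alpha\le2d-k$;
\item[(ii)] every $j\ge3$ has $\deg_j\alpha=0$ or $\deg_j\alpha\ge k$;
\item[(iii)] $|s_\alpha|\le(Cd^4)^d$, with $C=C(P_0)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Say that a power series has $j$-order at least $p$ if all its monomials have $\deg_j\ge p$. By orthogonality in the variable $\chi_j$, we have $\E[\varphi_e\varphi^\alpha]=0$ whenever $\deg_j\alpha<\deg_je$. So $m_e(T)$ has $j$-order at least $\deg_je$. The inverse series is obtained by iterating $T\mapsto m-(m(T)-T)$, and hence $T_e(m)$ has the same property. Lower bounds on the $j$-order therefore carry over from the coordinate $T$ to the coordinate $m$.

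(i) The moments of $P_0$ are Gaussian up to order $k-1$. So $\E[xg(x)-g'(x)]=0$ for all polynomials $g$ of degree at most $k-2$. It follows that $\av{\chi_2(\chi_1-\partial_1H)}$ has $1$-order at least $k-1$. It also has $2$-order at least $1$, because $\chi_2$ is centered. This settles the first term of (\ref{eq:s}).

In the second term, $\av{\bar\chi\chi_2}$ is a linear combination of two variables $m_e$ that involve no site $j\ge3$. The other factor has $1$-order at least $k-2$. So the sum in (i) is at most $2(d-1)-(k-2)=2d-k$.

(ii) Fix $j\ge3$. Replace the law of $\chi_j$ by $\mathcal N(0,1)$, keep the polynomials $\varphi_e$ unchanged, and mark the new quantities with a tilde. Consider $\mathcal Z$, $s$, and the $m_e$ with $\deg_je=0$. In each of them the coefficient of $T^\alpha$ involves moments of $\chi_j$ only up to order $\deg_j\alpha$. Hence $\tilde s-s$ and these differences $\tilde m_e-m_e$ have $j$-order at least $k$.

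The Gaussian site can be integrated out exactly. We get $\E_{\chi_j}e^H=e^{H'}$ for a quadratic polynomial $H'$ in the other sites, and also $\E_{\chi_j}[\partial_1H\,e^H]=\partial_1H'\,e^{H'}$. So $\tilde s$ is the expression (\ref{eq:s}) evaluated at $H'$.

That expression does not change when a constant is added to $H'$. For a two-point law it also does not change when $t\,p_2(\chi_i)$ is added. Indeed the tilted measure stays the same, and for $i=1$ the change $2t\bar\chi$ in $\partial_1H'$ cancels between the two terms of (\ref{eq:s}). We may therefore take $H'=\sum_eT'_e\varphi_e$, with no coupling that involves $j$. Then $\tilde s(T)=s(T')$. Moreover $m_e(T')$ equals $\tilde m_e(T)$ if $\deg_je=0$, and vanishes otherwise.

Let $s^{(j)}(m)$ be the part of $\sum_\alpha s_\alpha m^\alpha$ with $\deg_j\alpha=0$. We have shown that $\tilde s=s^{(j)}(\tilde m)$. Consequently
\[
s-s^{(j)}(m)=(s-\tilde s)+\big(s^{(j)}(\tilde m)-s^{(j)}(m)\big)
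\]
has $j$-order at least $k$. This is (ii).

(iii) Keep the sites $1$, $2$ and those that occur in $\alpha$. Setting to zero all $m_e$ that involve another site forces the same $T_e$ to vanish. So $s_\alpha$ can be computed in a system with $p\le Cd^2$ variables, whatever the value of $N$.

The $\varphi_e$ are uniformly sub-exponential. For complex $T$ with $|T|_1\le c$, we therefore have $|\mathcal Z-1|\le1/2$, $|s|\le C$ and
\[
|\partial m_e/\partial T_{e'}-\mathbf 1_{e=e'}|\le C|T|_1 .
\]
Let $\varrho=c'/p^2$ with $c'$ small. On $|T|_\infty\le2\varrho$ the map $T\mapsto m(T)-T$ is then $1/2$-Lipschitz in the sup norm. So the inverse $T(m)$ is holomorphic on $|m|_\infty<\varrho$, and $|s|\le C$ there. Cauchy's estimate gives $|s_\alpha|\le C\varrho^{-d}$.
\end{IEEEproof}

By (i) and (ii), a nonzero term of degree $d$ has $d\ge2$ and involves at most $2d/k-1$ sites besides $1$ and $2$. These sites can be chosen in at most $N^{2d/k-1}$ ways. For each choice there are $p\le Cd^2$ variables, and
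\[
\sum_{|\alpha|=d}\alpha!\le d!\binom{p+d-1}{d}\le(Cd^2)^d .
\]
Inserting this and (iii) in (\ref{eq:norm}), we obtain
\[
\E u^2\le\frac{r^2}{N}\sum_{d=2}^D\Big(\frac{CD^{10}N^{2/k}}{r}\Big)^d\le\frac{r^2}N
\]
for $c_0$ small enough. This proves (\ref{eq:cert}), and with it Lemma~\ref{lem:stein}.

\subsection{The limit of large rank}

\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
Take $c=c_0/2$, and let $D$ be the degree of $F$. For random matrices write
\[
(A,A')=\frac{\E\,\mathrm{Tr}(A^\top A')}{N^2r},\qquad\|A\|_\star^2=(A,A).
\]
Then $\|G\|_\star\to1$. Put $R=(1+\Delta)I-\hat Y$, so that
\[
RG=(\Delta G-JG)+X(I-X^\top X/N)X^\top .
\]
The last term is $o(1)$ in the norm $\|\cdot\|_\star$. So is the diagonal of $\Delta G-JG$, because its expected squared Frobenius norm is at most
\[
\E\big[\max_i|x_i|^2\,\|\Delta X-JX\|_F^2\big]\le C(r+\log N)Nr .
\]
We apply Lemma~\ref{lem:stein} to the off-diagonal entries, noting that $1+r/\sqrt N=o(\sqrt r)$. Uniformly over matrix polynomials $A(Y)$ of degree at most $D+O(1)$, we get
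\begin{equation}
|(A,RG)|\le o(1)\,\|A\|_\star . \label{eq:orth}
\end{equation}

Next we show that, for fixed polynomials $h_1,h_2$ in one variable,
\begin{equation}
\|h_1(\hat Y)F\,h_2(\hat Y)\|_\star\le C\|F\|_\star . \label{eq:mult}
\end{equation}
Only the event that $\|\hat Y\|$ exceeds a large constant needs attention. Fix a value $X'$ of the signal with $\|X'\|^2\le4N$, and expand the entries of $F$ in Hermite polynomials of $Y-X'X'^\top/\sqrt N$. There are at most $N^{2D}$ terms, and the normalized Hermite polynomial of degree $l$ is bounded by $(1+|t|)^l$. Apply the Cauchy--Schwarz inequality and average over such $X'$, which have probability at least $1/2$. For large $N$ this gives the pointwise bound
\[
\|F(Y)\|_F^2\le2\big(N^2(1+\|\hat Y\|)\big)^{2D}\,\E\|F\|_F^2 .
\]
Since $D\log N=o(N)$, the tail bound (\ref{eq:tail}) now gives (\ref{eq:mult}).

Fix $\epsilon>0$. As $2\sqrt\Delta<1+\Delta$, there is a fixed $\ell$ with $(2\sqrt\Delta/(1+\Delta))^{2\ell}<\epsilon$. Put $Q=(\hat Y/(1+\Delta))^\ell$. Then $I-Q=h(\hat Y)R$ for a fixed polynomial $h$, and
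\[
G=QGQ+h(\hat Y)RG+QGR\,h(\hat Y).
\]
The inner products of $F$ with the last two terms are $(h(\hat Y)F,RG)$ and $(h(\hat Y)F^\top Q,RG)$. By (\ref{eq:orth}) and (\ref{eq:mult}), both are $o(1)\|F\|_\star$.

By Lemma~\ref{lem:pca}, w.h.p.\ $\|X^\top Q^2X\|/N\le1-\Delta+\epsilon+o(1)$. The matrix $QGQ$ has rank at most $r$, so $\|QGQ\|_\star$ obeys the same bound. Hence
\[
(F,G)\le(1-\Delta+\epsilon+o(1))\,\|F\|_\star .
\]
It follows that $\|F-G\|_\star^2\ge1-(1-\Delta+\epsilon)^2-o(1)$. Let $\epsilon\to0$.
\end{IEEEproof}

\section{Conclusions}

For centered sub-Gaussian priors with independent non-Gaussian entries, and $\Delta<1$, the error predicted by state evolution can be approached at every sublinear rank. Below rank $N^{2/k}$, up to logarithmic factors, this takes polynomial time. Above that rank, low-degree estimators gain nothing over PCA from knowing the prior. In the hard phases of \cite{LKZ} the state evolution is blocked by a bad fixed point. Here it is not blocked, and the difficulty lies in producing its initial condition.

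Theorem~\ref{th:low} concerns polynomials only. For general polynomial-time algorithms it is evidence of hardness and not a proof. We have also not written the algorithm of Theorem~\ref{th:alg} as a low-degree polynomial. Three further problems remain open: the behavior inside the logarithmic window around $N^{2/k}$, the exact trade-off between rank and degree above it, and the optimality of $1-q_*^2$ among efficient estimators at growing rank when the rank-one problem is itself hard.

\end{document}
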